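\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\wt}{wt}

\title{Reunion probabilities of non-intersecting Brownian walkers: asymptotics uniform in the system size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The normalized reunion probability of $N$ non-intersecting Brownian walkers on $[0,L]$, with periodic, absorbing or reflecting boundary conditions, is proportional to a partition function of Yang-Mills theory on the sphere. We obtain an explicit large $N$ formula for it whose relative error is $O(N^{-1/3})$, uniformly for all $L>0$. The formula is built from the Tracy-Widom distributions and complete elliptic integrals. It holds through the Douglas-Kazakov transition and in the whole strong coupling phase, where it includes the multiplicative constant. For absorbing and reflecting walls we also find the right tail, with its prefactor, uniformly outside the critical window. As an application, the probability that $N$ non-intersecting excursions stay below $\sqrt{2N}-d$, for bounded $d\ge0$, is asymptotic to its Tracy-Widom approximation multiplied by $e^{-d^2-d^4/2}$.
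\end{abstract}

\section{Introduction}

\subsection{Background results}

Yang-Mills theory with gauge group ${\rm U}(N)$ on a sphere of area $A$ has a third order transition at $A=\pi^2$ when $N\to\infty$. Douglas and Kazakov \cite{DK} found it by treating the partition function as a Coulomb gas on a lattice, whose density saturates for $A>\pi^2$. Their free energy was later derived rigorously \cite{BS,LM}. The exponentially small corrections for $A<\pi^2$ and the double scaling limit at $A=\pi^2$ were computed by Gross and Matytsin \cite{GM}, and for the other classical groups in \cite{CNS}.

The same sums occur in a problem of statistical physics. Forrester, Majumdar and Schehr \cite{FMS} identified them with the reunion probabilities of non-intersecting Brownian walkers on $[0,L]$, the boundary condition selecting the group. They described three regimes: a left tail of speed $N^2$, a window of width $N^{-1/6}$ governed by the Tracy-Widom distributions $\mathcal F_1$ and $\mathcal F_2$, and a right tail of speed $N$. The matching of these regimes was examined formally in \cite{SMCF}, where the limit for reflecting walls was also corrected to $\mathcal F_2/\mathcal F_1$.

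The rigorous results known to us treat the regimes separately. Liechty \cite{Li} proved the Tracy-Widom limits for bounded values of the scaling variable. Nguyen and Remenik \cite{NR} expressed the law of the maximal height as a Fredholm determinant. Liechty and Wang \cite{LW} analysed the associated orthogonal polynomials for fixed $A>\pi^2$. Borot, Gorin and Guionnet \cite{BGG} obtained expansions of the partition functions of general discrete Coulomb gases, under an assumption that excludes critical points. These results do not give the reunion probability up to a factor $1+o(1)$ between the critical window and the left tail. Our aim is a formula that does so for every $L$.

\subsection{Statement of the problem and summary of new results}

The walkers start at the origin and reunite there at time $1$. The probability of this event is divided by its value for $L=\infty$. For a function $f$ on $\mathbb R^n$, and $\mathcal L=\mathbb Z$ or $\mathbb Z+\frac12$, put
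\[
[f]_{\mathcal L}=\sum_{\ell\in\mathcal L^n}f(\ell)\Big/\int_{\mathbb R^n}f(\ell)\,d\ell .
\]
Let $\Delta$ be the Vandermonde product. The formulas of \cite{FMS}, in the form given in \cite[Eqs.~(7), (19), (31)]{SMCF}, are as follows.

\medskip
\noindent{\bf Model I} (periodic, group ${\rm U}(N)$):
\[
\tilde G_N(L)=\big[\Delta^2(\ell_1,\dots,\ell_N)\,e^{-2\pi^2|\ell|^2/L^2}\big]_{\mathbb Z}.
\]
\noindent{\bf Model II} (absorbing, group ${\rm Sp}(2N)$):
\[
\tilde F_N(L)=\big[\Delta^2(\ell_1^2,\dots,\ell_N^2)\,\ell_1^2\cdots\ell_N^2\,e^{-\pi^2|\ell|^2/2L^2}\big]_{\mathbb Z}.
\]
This equals $\Pr(H_N\le L)$, where $H_N$ is the maximal height of $N$ non-intersecting Brownian excursions.

\medskip
\noindent{\bf Model III} (reflecting, group ${\rm SO}(2N)$):
\[
\tilde E_N(L)=\big[\Delta^2(\ell_1^2,\dots,\ell_N^2)\,e^{-\pi^2|\ell|^2/2L^2}\big]_{\mathbb Z}.
\]

All three reduce to one pair of functions. Let $M\ge2$ be an integer. Define $n$ and $\epsilon\in\{0,1\}$ by $2n+\epsilon=M+1$ for the upper sign and $2n+\epsilon=M$ for the lower sign, and set
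\begin{equation}\label{W}
W_M^\pm(A)=\big[\Delta^2(\ell_1^2,\dots,\ell_n^2)\,(\ell_1\cdots\ell_n)^{2\epsilon}\,e^{-A|\ell|^2/2M}\big]_{\mathbb Z+(M-1)/2}.
\end{equation}
Then (see Section 2 for the last identity)
\begin{equation}\label{dict}
\begin{gathered}
\tilde F_N(L)=W^-_{2N+1}\Big(\frac{\pi^2(2N+1)}{L^2}\Big),\qquad
\tilde E_N(L)=W^+_{2N-1}\Big(\frac{\pi^2(2N-1)}{L^2}\Big),\\
\tilde G_N(L)=\tilde F_{\lfloor N/2\rfloor}(L/2)\,\tilde E_{\lceil N/2\rceil}(L/2).
\end{gathered}
\end{equation}
Even values of $M$ also occur. The function $W^+_{2N}$ corresponds to ${\rm SO}(2N+1)$, and $W^-_{2N}$ is the height distribution of reflected bridges \cite[Eq.~(1.18)]{Li}. On the circle, counting all windings with positive sign requires half-integer $\ell_j$ when $N$ is even \cite[Prop.~1.1]{LW}. With that convention Model I is $W_N^+W_N^-$ at $A=4\pi^2N/L^2$, for every $N$.

Our formula has two ingredients. The first is a function of the scaling variable
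\begin{equation}\label{t}
t=(2M)^{2/3}\Big(\frac{\pi^2}{A}-1\Big).
\end{equation}
Let $B_t$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(x+y+t)$, and put $\Phi_\pm(t)=\det(I\pm B_t)$. By \cite{FS,TW},
\[
\Phi_-=\mathcal F_1,\qquad \Phi_+=\mathcal F_2/\mathcal F_1 .
\]
For $t<0$ we also need the elementary function
\[
\widehat\Phi_\pm(t)=2^{\frac1{48}\pm\frac14}e^{\zeta'(-1)/2}\,|t|^{-1/16}\exp\Big(-\frac{|t|^3}{24}\pm\frac{|t|^{3/2}}{3\sqrt2}\Big).
\]

The second ingredient is elliptic. Let $K,E$ be the complete elliptic integrals of modulus $k$, and $k'^2=1-k^2$. For $A>\pi^2$ define $k\in(0,1)$ and $a,b,\delta$ by
\begin{equation}\label{ell}
A=4K(2E-k'^2K),\qquad a=\frac{4K}{A},\qquad b=ka,\qquad \delta=\frac A4(a^2-b^2).
\end{equation}
Here $\pm a$ and $\pm b$ are the endpoints of the Douglas-Kazakov density. Put
\begin{align*}
f_0&=\frac32-\frac A3(a^2+b^2)-\frac{\delta^2}{6}-\log\delta,\\
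f_1&=\frac A4(a-b)^2-1+\log\frac{A(a+b)^2}{4},\\
f_2&=\frac1{24}\log\frac{4(1+k)^4}{k(1-k)^2(1-\delta^2)},
\end{align*}
and
\begin{equation}\label{V}
V_M^\pm(A)=2^{\pm1/4}e^{\zeta'(-1)/2}M^{-1/24}\exp\Big(-\frac{M^2}{4}f_0\pm\frac M4f_1+f_2\Big).
\end{equation}

\begin{theorem}\label{main}
As $M\to\infty$, uniformly for all $A>0$,
\[
W_M^\pm(A)=\big(1+O(M^{-1/3})\big)\,\Phi_\pm(t)\times
\begin{cases}1,& A\le\pi^2,\\[2pt] V_M^\pm(A)/\widehat\Phi_\pm(t),& A>\pi^2.\end{cases}
\]
Moreover $\Phi_\pm(t)/\widehat\Phi_\pm(t)=1+O(|t|^{-3/2})$ as $t\to-\infty$.
\end{theorem}

By \eqref{dict}, this determines each of the three reunion probabilities with relative error $O(N^{-1/3})$, uniformly for $L>0$. In the right tail $W^\pm_M$ is close to $1$, and the quantity of interest is the difference.

\begin{theorem}\label{right}
For $0<A<\pi^2$ let $\tau=\sqrt{1-A/\pi^2}$ and $\mathcal I(\tau)=\frac{2\tau}{1-\tau^2}-\log\frac{1+\tau}{1-\tau}$. Uniformly for $M\tau^3\ge1$,
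\[
W_M^\pm(A)-1=\pm\frac{(1\pm\tau)(1-\tau^2)}{4\sqrt{2\pi M\tau^3}}\,e^{-M\mathcal I(\tau)}\Big(1+O\Big(\frac1{M\tau^3}\Big)\Big).
\]
\end{theorem}

\begin{corollary}\label{height}
As $N\to\infty$, uniformly for bounded $d\ge0$,
\[
\Pr\big(H_N\le\sqrt{2N}-d\big)=\mathcal F_1\big(-2^{11/6}N^{1/6}d\big)\,e^{-d^2-d^4/2}\,(1+o(1)).
\]
Uniformly for $0\le s=O(N^{4/15})$,
\[
\Pr\Big(H_N>\sqrt{2N}+\frac{s}{2^{11/6}N^{1/6}}\Big)=(1-\mathcal F_1(s))\exp\Big(-\frac{s^{5/2}}{5\cdot2^{10/3}N^{2/3}}\Big)(1+o(1)).
\]
\end{corollary}

\noindent{\bf Summary of new results.}
\begin{itemize}
\item The three regimes of \cite{FMS}, and all scales between them, are covered by one formula with one error bound.
\item The left tail is determined including its constant factor: $W_M^\pm\sim V_M^\pm$ whenever $t\to-\infty$. Here $A$ may tend to $\pi^2$, stay fixed, or tend to infinity at any rate.
\item For $H_N$ we find the scales at which the Tracy-Widom approximation first acquires a relative error of order one. In the scaling variable they are $N^{1/6}$ on the left and $N^{4/15}$ on the right.
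\end{itemize}

Several parts of these statements are known. The rate $f_0$ is that of \cite{DK}, and the limit at fixed $t$ is that of \cite{FMS,SMCF,Li}. For fixed $A$, instanton terms of the type in Theorem \ref{right} go back to \cite{GM,CNS}. The last assertion of Theorem \ref{main} is the tail formula of \cite{DIK,BBD}, which here comes out of the proof.

As to methods, we take from Deift, Its and Krasovsky \cite{DIK} the idea of integrating a differential identity from a degenerate limit in which the determinant is explicit. Uniform transition asymptotics in a different problem are obtained in \cite{CK}. The Riemann-Hilbert transformations are adapted from \cite{BKMM,BL,LW}, and the sum over diagrams at large area is the starting point of \cite{GT}. The main new steps are estimates that are uniform both when the saturated region closes and when the bands shrink, and a comparison argument that identifies the remainder near the critical point.

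Section 2 collects exact formulas. Section 3 treats weak coupling and the critical window. Section 4 treats strong coupling and completes the proofs. Elliptic identities are in Appendix A and the uniform estimates in Appendix B. Throughout, $c,C>0$ and the constants implied by $O$, $\lesssim$ and $\asymp$ are independent of $M$ and $A$.

\section{Reunion probabilities and discrete orthogonal polynomials}

Let $w(x)=e^{-MAx^2/2}$, and call $x$ a node if $Mx\in\mathbb Z+(M-1)/2$. Let $P_j(z)=z^j-\mathsf c_jz^{j-2}+\cdots$ be the monic orthogonal polynomials for the masses $w(x)/M$ at the nodes, and $h_j$ their squared norms. For the measure $w(x)dx$ the squared norms are $h_j^0=\sqrt{2\pi}\,j!\,(MA)^{-j-1/2}$. Heine's formula gives
\begin{equation}\label{heine}
W_M^\pm=\prod_{j\in J_\pm}\frac{h_j}{h_j^0},\qquad J_+=\{M-1,M-3,\dots\},\quad J_-=\{M-2,M-4,\dots\},
\end{equation}
where only $j\ge0$ is retained. For Model I it gives the analogous product over all $j<N$. Separating odd and even $j$ proves the last identity in \eqref{dict}.

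The three-term recurrence gives $\mathsf c_{j+1}-\mathsf c_j=h_j/h_{j-1}$ and $\partial_A\log h_j=-\frac M2(\mathsf c_{j+2}-\mathsf c_j)$. Hence
\begin{equation}\label{diffid}
\begin{aligned}
\partial_A\log W_M^-&=-\frac M2\,\mathsf c_M+\frac{M(M-1)}{4A},\\
\partial_A\log W_M^+&=-\frac M2\Big(\mathsf c_M+\frac{h_M}{h_{M-1}}\Big)+\frac{M(M+1)}{4A}.
\end{aligned}
\end{equation}

The product \eqref{heine} is also the Gram determinant, in the discrete inner product, of the orthonormal Hermite polynomials of $w(x)dx$ with degrees in $J_\pm$. Put $g=2\pi\sqrt{M/A}$. Poisson summation and the Fourier transform of a product of Hermite functions give
\begin{equation}\label{gram}
W_M^\pm=\det\Big[\delta_{jl}+2\sum_{q\ge1}(-1)^{(M-1)q+l}\,T_{jl}(qg)\Big]_{j,l\in J_\pm}
\end{equation}
(compare \cite{NR}). Here $T$ is symmetric and, in terms of Laguerre polynomials,
\[
T_{jl}(g)=(-1)^l\sqrt{l!/j!}\;g^{j-l}e^{-g^2/2}L_l^{(j-l)}(g^2),\qquad j\ge l.
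\]
A factor $i^{j-l}$ has been removed by conjugation. The term $q=1$ in \eqref{gram} has the sign $\pm$.

Now use $L_j^{(l-j)}(x)=(-x)^{j-l}\frac{l!}{j!}L_l^{(j-l)}(x)$ and the generating function $\sum_jL_j^{(\alpha)}(x)(-u)^j=(1+u)^{-\alpha-1}e^{xu/(1+u)}$. Cauchy's formula with $u=e^{-2v}$ yields, for $j\ge l$,
\begin{equation}\label{contour}
T_{jl}(g)=\prod_{m=l+1}^{j}\frac{2\sqrt m}{g}\cdot\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-\frac{g^2}{2}\tanh v+(j+l+1)v}(\cosh v)^{j-l-1}d\theta ,
\end{equation}
where $v=v_0+i\theta$ and $v_0>0$ is arbitrary. With $s=\sin^2\theta/|\cosh v|^2$ we have
\[
\re\tanh v=(1+s)\tanh v_0,\qquad |\cosh v|^2=\frac{\cosh^2v_0}{1+s}.
\]
Consequently, if $g^2\tanh v_0\ge2$, the modulus of the integrand in \eqref{contour} is at most its value at $\theta=0$ times
\begin{equation}\label{decay}
\exp\Big(-\frac{g^2\tanh v_0}{4\cosh^2v_0}\sin^2\theta\Big).
\end{equation}

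\section{The weak coupling phase}

\subsection{Large deviation tail}

\begin{proof}[Proof of Theorem \ref{right}]
Choose $\tanh v_0=\tau$, so that $g^2=4M\cosh^2v_0$ and \eqref{decay} equals $e^{-M\tau\sin^2\theta}$. For $j=l<0$ the integral in \eqref{contour} vanishes, because there is no pole at $u=0$. The diagonal can therefore be summed as a geometric series:
\[
2\sum_{j\in J_\pm}T_{jj}(g)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{e^{Mh(v)}\,e^{\pm v}}{\sinh2v\,\cosh v}\,d\theta,\qquad h(v)=2v-2\cosh^2v_0\tanh v .
\]
Here
\[
h(v_0)=-\mathcal I(\tau),\qquad h'(v)=\frac{2\sinh(v-v_0)\sinh(v+v_0)}{\cosh^2v},\qquad h''(v_0)=4\tau.
\]
Put $\theta=\tau y$. On the complex disc $|y|\le\frac12$, the function $(h(v)-h(v_0))/\tau^3$ is analytic and bounded uniformly in $\tau\in(0,1)$. So is the amplitude divided by its value at $v_0$. For real $|y|>\frac12$ we use \eqref{decay} and $|\sinh2v|\ge\sinh2v_0$. Laplace's method with large parameter $M\tau^3$ shows that the sum equals $B\,(1+O(1/M\tau^3))$, where
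\[
B=\frac{e^{-M\mathcal I}}{\sqrt{8\pi M\tau}}\,\frac{e^{\pm v_0}}{\sinh2v_0\cosh v_0}=\frac{(1\pm\tau)(1-\tau^2)}{4\sqrt{2\pi M\tau^3}}\,e^{-M\mathcal I}.
\]

Since $2\sqrt m\cosh v_0\le g$ for $m\le M$, \eqref{contour} and \eqref{decay} also give
\[
|T_{jl}(qg)|\le e^{-2(q^2-1)M\tau}\beta_j\beta_l,\qquad \beta_j^2=\frac{Ce^{-M\mathcal I}\,e^{-(2M-1-2j)v_0}}{\sqrt{M\tau}\,\cosh v_0},
\]
and $\sum_{j\in J_\pm}\beta_j^2=O(B)$. Thus the terms $q\ge2$ contribute $O(Be^{-6M\tau})$ to the trace in \eqref{gram}. By Hadamard's inequality, the principal minors of order at least two contribute $O(B^2)$ to the determinant. Finally $B\le e^{-4M\tau^3/3}$, so both errors are admissible.
\end{proof}

\subsection{Double scaling limit}

\begin{proposition}\label{window}
Fix $t_0>0$. Uniformly for $t\ge-t_0$, we have $W_M^\pm=\Phi_\pm(t)(1+O(M^{-1/3}))$.
\end{proposition}

\begin{proof}
Let $\sigma=(2M)^{1/3}$, so that $g^2/2=\sigma^3+\sigma t$. In \eqref{contour} put $v=\zeta/\sigma$ with $\zeta=2+iy$, and let $\xi=(2M-1-j-l)/\sigma$. Note that $0\le j-l\le\sigma\xi$. The exponent becomes
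\[
\sigma^3(v-\tanh v)-\sigma t\tanh v-\xi\zeta .
\]
The product over $m$ and the factor $(\cosh v_0)^{j-l}$ are at most $e^{C\xi/\sigma}$. By \eqref{decay}, the integrand multiplied by the product over $m$ is therefore $O(e^{-\frac32(t+\xi)-cy^2})$. The Airy integrand $e^{\zeta^3/3-(t+\xi)\zeta}$ obeys the same bound.

When $|y|$ and $t+\xi$ are at most $\sigma^{1/10}$, Taylor expansion shows that the ratio of the two is $1+O(\sigma^{-1}(1+|y|+|t|+\xi)^5)$. Elsewhere we use the bounds just stated. Hence
\begin{equation}\label{airy}
\sigma T_{jl}(g)=\Ai(t+\xi)+O(\sigma^{-1}e^{-t-\xi}).
\end{equation}
Replacing $g$ by $qg$ increases $t$ by at least $(q^2-1)\sigma^2/2$. So the terms $q\ge2$ of \eqref{gram} are absorbed in the error of \eqref{airy}.

Assign the elements of $J_\pm$, in decreasing order, to consecutive intervals of length $2/\sigma$ in $(0,\infty)$. Then \eqref{gram} is the Fredholm determinant of a step kernel. By \eqref{airy} this kernel differs from $\pm\Ai(x+y+t)$ by $O(\sigma^{-1}e^{-x-y})$, and both kernels are $O(e^{-x-y})$. Hadamard's inequality in the Fredholm series gives $W_M^\pm-\Phi_\pm(t)=O(\sigma^{-1})$. The functions $\Phi_\pm$ are continuous, positive and tend to $1$ at $+\infty$, so they are bounded below on $[-t_0,\infty)$.
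\end{proof}

\section{The strong coupling phase}

We start at very large area, where the sum can be evaluated directly, and integrate \eqref{diffid} towards the critical point. We write
\[
A_*=\tfrac83\log M,\qquad D=a^2-b^2,\qquad \nu=\tfrac12(a-b),\qquad m=\tfrac16(a^2+b^2)+\tfrac1{12}\delta D .
\]

\subsection{Very large area}

\begin{proposition}\label{frozen}
Uniformly for $A\ge A_*$, we have $W_M^\pm=V_M^\pm(1+O(M^{-1/3}))$.
\end{proposition}

\begin{proof}
Let $\vartheta=Me^{-A/4}\le M^{1/3}$. Up to signs and order, the configurations in \eqref{W} are $\ell_i=\frac M2-i+\frac12+\kappa_i$, where $\kappa$ is a partition with at most $n$ rows. Let $W_0^\pm$ be the contribution of the empty partition. It comes from the $M$ central nodes, and direct evaluation gives
\begin{align*}
W_0^+W_0^-&=(2\pi)^{-M/2}\,G(M+1)\,(A/M)^{M^2/2}e^{-A(M^2-1)/24},\\
W_0^+/W_0^-&=\pi^{-1/2}\,\Gamma\big(\tfrac{M+1}2\big)(A/2M)^{M/2},
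\end{align*}
with $G$ the Barnes function. The expansions of $G$ and $\Gamma$, together with \eqref{largeA}, show that $V_M^\pm=W_0^\pm e^{\vartheta^2}(1+O(M^{-1/3}))$. It remains to prove
\begin{equation}\label{Z}
Z:=W_M^\pm/W_0^\pm=e^{\vartheta^2}\big(1+O(M^{-1/3})\big).
\end{equation}
Since $Z\ge1$ decreases with $A$, it suffices to do this for $A_*\le A\le8\log M$.

Let $p_i,q_i\in\{\frac12,\frac32,\dots\}$ be the Frobenius coordinates of $\kappa$, and $d_i=p_i+q_i$ its diagonal hook lengths. The configuration $\kappa$ arises from the empty one by moving particles from the sites $\beta_i=\frac M2-q_i$ to the sites $\alpha_i=\frac M2+p_i$. Put $\Pi(\ell)=\Gamma(\ell+\frac{M+1}2)/\Gamma(\ell-\frac{M-1}2)$. By Cauchy's determinant, $Z=\sum_\kappa\wt(\kappa)$ with
\[
\wt(\kappa)=\det\Big[\frac1{\alpha_i^2-\beta_j^2}\Big]^2\prod_i(\alpha_i+\beta_i\pm d_i)^2\,\frac{\Pi(\alpha_i)^2}{\Pi'(\beta_i)^2}\,e^{-A(\alpha_i^2-\beta_i^2)/2M}.
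\]
If some $\beta_i=0$ there is an extra factor $\frac12$, which affects none of the estimates below. The hook product $H(\kappa)$ satisfies
\[
H(\kappa)^{-1}=\det\Big[\frac1{p_i+q_j}\Big]\Big/\prod_i(p_i-\tfrac12)!\,(q_i-\tfrac12)!.
\]
Writing $c_\square$ for the content of a box, we obtain
\begin{multline}\label{wt}
\wt(\kappa)=\frac{\vartheta^{2|\kappa|}}{H(\kappa)^2}\prod_{\square\in\kappa}\Big(1+\frac{c_\square}M\Big)^2e^{-Ac_\square/M}\\
\times\prod_i\Big(1\pm\frac{d_i}{\alpha_i+\beta_i}\Big)^2\prod_{i<j}\Big(1-\frac{d_id_j}{(\alpha_i+\beta_j)(\alpha_j+\beta_i)}\Big)^2 .
\end{multline}

We first discard large diagrams. All factors that couple two diagonal hooks, including those in $H^{-2}$, are at most $1$. So $\wt(\kappa)$ is at most the weight of its outer hook times the weight of the remaining diagram. By \eqref{wt}, a single hook $(p,q)$ of length $d$ has weight at most
\[
\Big[\frac{(2\vartheta e^{Aq/4M})^d}{(d-1)!}\Big]^2,\qquad\text{and}\qquad \vartheta e^{Aq/4M}\le M^{\frac13+\frac{2q}{3M}},\quad q\le\min(d,M/2).
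\]
If $d>40M^{1/3}$, the last power of $M$ is at most $d/20$, as one sees by treating $q\le M/\log M$ and $q>M/\log M$ separately. The hook then has weight at most $d^2(e/10)^{2d}$. Hence the complement of $\mathcal B=\{\kappa:d_1\le40M^{1/3}\}$ carries a fraction $O(e^{-M^{1/3}})$ of $Z$. The same argument applies to the Poissonized Plancherel measure $\mathbb P(\kappa)=e^{-\vartheta^2}\vartheta^{2|\kappa|}/H(\kappa)^2$.

On $\mathcal B$ we have $|\kappa|=O(M^{2/3})$ and $c_\square=O(M^{1/3})$. Thus \eqref{wt} gives
\[
\wt(\kappa)=e^{\vartheta^2}\,\mathbb P(\kappa)\,e^{X+O(M^{-1/3})},\qquad X=\frac{2-A}{M}\sum_\square c_\square=O(\log M).
\]
The sum of all transpositions acts in the representation $\kappa$ of the symmetric group as the scalar $\sum c_\square$. Given $|\kappa|$, the $2j$-th moment of $\sum c_\square$ therefore counts the $2j$-tuples of transpositions with product $1$. Each letter in such a tuple occurs at least twice, so the count is at most $C_j|\kappa|^{2j}$. As $|\kappa|$ is Poisson with mean $\vartheta^2$, we get $\mathbb EX^{2j}=O((M^{-1/3}\log M)^{2j})$ for each fixed $j$.

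Transposition of diagrams preserves $\mathbb P$ and $\mathcal B$ and changes the sign of $X$. Therefore
\begin{align*}
\mathbb E[e^X1_{\mathcal B}]=\mathbb E[\cosh X\,1_{\mathcal B}]&=\mathbb P(\mathcal B)+O(\mathbb EX^2)+O\big(M^C\,\mathbb P(|X|>1)\big)\\
&=1+O(M^{-1/3}),
\end{align*}
where the last step uses Markov's inequality with $j$ large. This proves \eqref{Z}.
\end{proof}

\subsection{Large deviation tail}

Put
\[
\mu=Mk^3,\qquad\lambda=Mk^3(1-k).
\]
In this subsection $\pi^2<A\le A_*$ and $\mu\ge\mu_0$, where $\mu_0$ is a large constant. By \eqref{sizes}, $1-k\gtrsim M^{-2/3}$, so $\lambda$ is large. A function is called \emph{negligible} if it is $O(e^{-cM^{1/3}}e^{-|z|})$.

\medskip
\noindent{\bf The phase functions.} Let $r(z)=\sqrt{(z^2-a^2)(z^2-b^2)}\sim z^2$, cut along the two bands $b\le|x|\le a$. Define $p$ on $\mathbb C\setminus[-a,a]$ by
\begin{equation}\label{p}
p'(z)=\frac{\frac A2(z^2-b^2)+1-\delta}{r(z)},\qquad p(a)=0 .
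\end{equation}
Appendix A shows that $\re p_\pm=0$ on the bands and
\begin{equation}\label{rho}
p(z)=\frac{Az}2-\int_{-a}^a\frac{\rho(x)\,dx}{z-x}.
\end{equation}
Here $\rho$ is an even probability density with second moment $m$. It equals $1$ on $[-b,b]$ and decreases to $0$ on $[b,a]$. For $\pm\im z>0$ let
\[
\phi(z)=\int_a^zp(z')\,dz',\qquad \psi(z)=\phi(z)\mp i\pi(z-\tfrac12).
\]
Then $e^{M\phi}$ is analytic off $[-a,a]$, and $\phi_++\phi_-=0$ on the bands. The function $\psi$ is even and analytic across $(-b,b)$, with $\psi(b)=\psi'(b)=0$.

Our contours follow the local scale
\[
\omega(x)=\min(1-k,\tfrac12)\,\min\big(\max(|x|,b),a\big).
\]
The next lemma is proved in Appendix B.

\begin{lemma}\label{est}
For every sufficiently small $\varepsilon_0>0$ the following hold uniformly in $k\in(0,1)$, with $z=x+iy$.
\begin{enumerate}
\item[(i)] If $|z-a|\le\omega(a)/2$, then $\phi=C_a(z-a)^{3/2}(1+O(|z-a|/\omega(a)))$. If $|z-b|\le\omega(b)/2$, then $\psi=-C_b(b-z)^{3/2}(1+O(|z-b|/\omega(b)))$. The last factors are analytic, $C_a\asymp(1-k)^{-1/2}$, and $C_b\asymp k^{3/2}(1-k)^{-1/2}$.
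\item[(ii)] If $0\le x\le a$ and $0\le y\le\varepsilon_0\omega(x)$, then $\re\phi\le-c\,y^{3/2}(1-k)^{-1/2}$.
\item[(iii)] If $b\le x\le a$ and $0\le y\le\varepsilon_0\omega(x)$, then $\re\psi\ge c\,(xy)^{3/2}(1-k)^{-1/2}$.
\item[(iv)] The function $\psi$ increases on $[0,b]$. For $x\ge a$, both $\re\phi$ and $\re\psi$ exceed their values at $a+iy$ by at least $(x-a)^2$.
\end{enumerate}
\end{lemma}

Fix such an $\varepsilon_0$, and let $\Gamma_\pm$ be the curves $y=\pm\varepsilon_0\omega(x)$.

\medskip
\noindent{\bf Removal of the poles.} Let $\mathcal Cf(z)=M^{-1}\sum_xf(x)w(x)/(z-x)$, summed over the nodes, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Define column vectors $u,v$ by
\[
(u,v)=C_0\begin{pmatrix}P_M&\mathcal CP_M\\ P_{M-1}/h_{M-1}&\mathcal CP_{M-1}/h_{M-1}\end{pmatrix}\begin{pmatrix}w^{1/2}&0\\0&-w^{-1/2}/2\pi i\end{pmatrix}.
\]
By orthogonality and \eqref{rho}, the constant diagonal matrix $C_0$ can be chosen so that
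\[
(u,v)e^{M\phi\sigma_3}=I+S_1/z+S_2/z^2+\cdots
\]
as $z\to\infty$ away from the nodes. Then
\begin{equation}\label{coef}
\mathsf c_M=\frac{Mm}2-(S_2)_{11},\qquad \frac{h_M}{h_{M-1}}=(S_1)_{12}(S_1)_{21}.
\end{equation}
Let $\eta=e^{i\pi M(z-1/2)}$ and $\chi=(1+\eta^2)^{-1}$. The poles of $\chi$ are the nodes. Comparing residues shows that $v_1=v+\chi\eta^2u$ and $v_2=v_1-u$ are entire. Define $S$ by letting $Se^{-M\phi\sigma_3}$ be $(u,v)$ outside the strip bounded by $\Gamma_\pm$, and the following matrices inside it:
\[
\begin{array}{c|ccc}
&|x|>a&b<|x|<a&|x|<b\\ \hline
y>0&(u,v_1)&(-v_2,v_1)&(-v_2,\ v_1+\eta^2v_2)\\
y<0&(u,v_2)&(v_1,v_2)&(v_1,\ v_2+\eta^{-2}v_1)
\end{array}
\]
The function $S$ has no poles and satisfies $S(-z)=\sigma_3S(z)\sigma_3$. It is $I+O(1/z)$ at infinity; near the nodes this follows from the maximum principle.

Orient $\mathbb R$ and $\Gamma_\pm$ from left to right. The jump matrices $S_-^{-1}S_+$ are read off from the table:
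\[
\begin{array}{c|ccc}
&|x|>a&b<|x|<a&|x|<b\\ \hline
\rule{0pt}{24pt}\mathbb R&\begin{pmatrix}1&e^{-2M\phi}\\0&1\end{pmatrix}&\begin{pmatrix}0&1\\-1&0\end{pmatrix}&\begin{pmatrix}1&0\\-e^{2M\psi}&1\end{pmatrix}\\
\rule{0pt}{24pt}\Gamma_+&\begin{pmatrix}1&-\chi e^{-2M\psi}\\0&1\end{pmatrix}&\begin{pmatrix}1&-\chi e^{-2M\psi}\\e^{2M\phi}&\chi\end{pmatrix}&\begin{pmatrix}\chi^{-1}&0\\e^{2M\phi}&\chi\end{pmatrix}
\end{array}
\]
On the vertical segments through $\pm a$ the jump is lower unitriangular with entry $e^{2M\phi}$, up to sign. On those through $\pm b$ it is upper unitriangular with entry $e^{-2M\psi}$, up to sign. The jumps on $\Gamma_-$ follow by symmetry.

\medskip
\noindent{\bf Parametrices.} The jump on the bands is solved by
\[
\mathcal N=\gamma^{\sigma_2}=I-\frac{\nu\sigma_2}{z}+\frac{\nu^2I}{2z^2}+O(z^{-3}),\qquad \gamma=\Big(\frac{(z-a)(z+b)}{(z-b)(z+a)}\Big)^{1/4}.
\]
Around each $x_0\in\{\pm a,\pm b\}$ take the disc of radius $\varepsilon_0\omega(x_0)/2$. Outside these discs $\mathcal N^{\pm1}$ is bounded uniformly in $k$.

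In the disc at $a$ the jumps of $S$ are those of the Airy parametrix \cite{DKMVZ}, which we use in the following form. There is a fixed sectionally analytic matrix function $\mathcal A(\zeta)$ on $|\arg\zeta|<3\pi/2$ such that $\mathcal P=\mathcal N\mathcal A(M\phi)$ is bounded, has determinant $1$, and has exactly the jumps of $S$ in the disc. It satisfies
\begin{equation}\label{A}
\mathcal A(\zeta)=I+\frac{\sigma_3+6i\sigma_1}{72\,\zeta}+O(\zeta^{-2}),\qquad\zeta\to\infty .
\end{equation}
In each sector this expansion extends to a larger sector, and so it may be differentiated. Conjugation by $\sigma_1$ and the reflection $z-b\mapsto b-z$ turn the jumps at $b$ into those at $a$, with $-\psi$ in place of $\phi$. So at $b$ we take $\mathcal P=\mathcal N\sigma_1\mathcal A(-M\psi)\sigma_1$. At $-a$ and $-b$ we use the symmetry.

Let $R=S\mathcal P^{-1}$ in the discs and $R=S\mathcal N^{-1}$ outside, and orient the circles clockwise. Then $R_+=R_-(I+\Theta)$ on a contour $\Sigma$ consisting of a bounded number of segments, rays and circles. Lemma \ref{est} gives the following bounds.
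\begin{itemize}
\item On the circles at $\pm b$, $\Theta=O(1/\lambda)$. On those at $\pm a$, $\Theta=O(k^3/\lambda)$.
\item On the rest of $\Sigma$, the entries $e^{\pm2M\psi}$ that occur are $O(e^{-c\lambda(1+|x/b|^3)})$ for $|x|\le a$, and negligible for $|x|\ge a$.
\item The entries $e^{\pm2M\phi}$ that occur there are negligible, and $\chi-1=O(e^{-cM^{1/3}})$ on $\Gamma_+$.
\end{itemize}
Let $\Theta^{(1)}$ be the part of $\Theta$ on the circles that comes from the $1/\zeta$ term of \eqref{A}, extended by zero. For $j=0,1$ we conclude that
\begin{equation}\label{norms}
\|\Theta\|_\infty\lesssim\frac1\lambda,\qquad \|z^j\Theta\|_2^2\lesssim\frac{k^{2j+1}(1-k)}{\lambda^2},\qquad\|z^j(\Theta-\Theta^{(1)})\|_1\lesssim\frac{k^{j+1}(1-k)}{\lambda^2}.
\end{equation}
For $k\ge\frac12$ this uses $\lambda\gtrsim M^{1/3}$.

The Cauchy operators on such contours are bounded in $L^2$ uniformly \cite{Da}. Hence $R_--I$ is given by a convergent Neumann series, and $\|R_--I\|_2\lesssim\|\Theta\|_2$. The coefficients of $R=I+R_1/z+R_2/z^2+\cdots$ are
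\begin{equation}\label{E}
\begin{gathered}
R_j=\sum_{\pm a,\pm b}\Res\big(z^{j-1}\Theta^{(1)}\big)+\mathcal E_j,\\
\mathcal E_j=-\frac1{2\pi i}\int_\Sigma z^{j-1}\big[\Theta-\Theta^{(1)}+(R_--I)\Theta\big]dz .
\end{gathered}
\end{equation}
By the bounds above and the Cauchy-Schwarz inequality,
\begin{equation}\label{Ebound}
\mathcal E_j=O\big(k^j(1-k)/\lambda^2\big)\quad(j=1,2),\qquad R_1=O\big(k(1-k)/\lambda\big).
\end{equation}

\medskip
\noindent{\bf The first correction.} The matrices $X_\pm=\sigma_3\pm i\sigma_1$ satisfy $\mathcal NX_\pm\mathcal N^{-1}=\gamma^{\pm2}X_\pm$. Thus $M\Theta^{(1)}=\alpha_+X_++\alpha_-X_-$, with
\[
(\alpha_+,\alpha_-)=\frac{(7\gamma^2,\,-5\gamma^{-2})}{144\,\phi}\ \text{ near }a,\qquad
(\alpha_+,\alpha_-)=\frac{(-5\gamma^2,\,7\gamma^{-2})}{144\,\psi}\ \text{ near }b .
\]
Write $\Res_{a,b}$ for the sum of the residues at $a$ and $b$. By symmetry,
\[
R_1=\frac{2i\sigma_1}M\Res_{a,b}(\alpha_+-\alpha_-)+\mathcal E_1,\qquad R_2=\frac{2\sigma_3}M\Res_{a,b}\,z(\alpha_++\alpha_-)+\mathcal E_2 .
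\]
We have $S_1=R_1-\nu\sigma_2$ and $S_2=R_2-\nu R_1\sigma_2+\frac12\nu^2I$. Substituting in \eqref{coef} and \eqref{diffid} gives
\begin{multline}\label{dW}
\partial_A\log W_M^\pm=-\frac{M^2}4\Big(m-\frac1A\Big)\pm\frac M4\Big(\frac1A-\nu^2\Big)+Q\\
-\frac{iM\nu}2\,\mathcal E_1^\pm+O\big(M|\mathcal E_2|+M|R_1|^2\big),
\end{multline}
where $\mathcal E_1^+=(\mathcal E_1)_{21}$, $\mathcal E_1^-=(\mathcal E_1)_{12}$ and
\[
Q=\Res_{a,b}\big[(z+\nu)\alpha_++(z-\nu)\alpha_-\big].
\]

Near $a$ the expression in brackets is $U/(144\,r\phi)$, where
\[
U(z)=7(z+\nu)(z-a)(z+b)-5(z-\nu)(z+a)(z-b).
\]
One finds $U(a)=-5aD$ and $U'(a)=12ab-7a^2-b^2$. From \eqref{p},
\[
r\phi=\frac43(1+\delta)(z-a)^2\Big(1+\frac{z-a}5\Big(\frac{Aa}{1+\delta}+\frac1a+\frac{4a}D\Big)+\cdots\Big).
\]
The residue at $a$ is therefore
\[
\frac1{96(1+\delta)}\Big(6ab-a^2-b^2+\frac{2\delta a^2}{1+\delta}\Big).
\]
The residue at $b$ follows by exchanging $a$ and $b$, which changes the signs of $\nu$, $D$ and $\delta$. Comparison with \eqref{df} gives $Q=\partial_Af_2$, and shows that the first line of the right side of \eqref{dW} is $\partial_A\log V_M^\pm$. Hence
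\begin{equation}\label{dratio}
\partial_A\log\frac{W_M^\pm}{V_M^\pm}=-\frac{iM\nu}2\,\mathcal E_1^\pm+O\Big(\frac{Mk^2(1-k)}{\lambda^2}\Big).
\end{equation}

Fix a small $k_0\in(0,\frac12)$. For $k\ge k_0$ the right side of \eqref{dratio} is $O(M^{-1}(1-k)^{-1})=O(e^{A/4}/M)$. Its integral up to $A_*$ is $O(M^{-1/3})$. With Proposition \ref{frozen} this proves
\begin{equation}\label{far}
\log(W_M^\pm/V_M^\pm)=O(M^{-1/3})\qquad\text{uniformly for }k_0\le k<1 .
\end{equation}

\subsection{Matching with the double scaling limit}

For small $k$ the term $\mathcal E_1$ cannot be discarded. We show that, to sufficient accuracy, its contribution depends on $M$ and $k$ only through $\mu$. Proposition \ref{window} will then identify it.

\begin{lemma}\label{scal}
There is a continuous matrix function $\mathcal E^0(\mu)=O(\mu^{-2})$, independent of $M$, such that $\mathcal E_1=b\,\mathcal E^0(\mu)+O(k^2/\mu^2)$ for $k\le k_0$ and $\mu\ge\mu_0$.
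\end{lemma}

\begin{proof}
Put $z=b\xi$. By \eqref{p} and \eqref{smallk},
\[
\frac{d^2\psi}{d\xi^2}=k^3\,\frac{1-2\xi^2+O\big(k^2(1+|\xi|^2)^2\big)}{\sqrt{1-\xi^2}},\qquad|k\xi|\le\tfrac34 .
\]
Integrate twice from $\xi=1$ and use that $\psi$ is even. In the same region this gives
\begin{equation}\label{psi0}
M\psi=\mu\psi^0(\xi)\big(1+O(k^2(1+|\xi|^2))\big),\qquad\psi^0=-\tfrac13(1-\xi^2)^{3/2}.
\end{equation}
Outside the discs we also have $\mathcal N=\mathcal N^0+O(k|\xi|)$ there, where $\mathcal N^0=\big(\frac{1+\xi}{1-\xi}\big)^{\sigma_2/4}$.

For $|\re\xi|\le1/2k$ the contour $\Sigma/b$ coincides with a contour $\Sigma^0$ that does not depend on $k$. This consists of two circles and of the parts outside them of $[-1,1]$, of two vertical segments, and of the curves $\im\xi=\pm\frac{\varepsilon_0}2\max(|\re\xi|,1)$. Define $\Theta^0$ and $\Theta^{0(1)}$ on $\Sigma^0$ by the formulas for $\Theta$ and $\Theta^{(1)}$, with $M\psi$ replaced by $\mu\psi^0$ and $\mathcal N$ by $\mathcal N^0$. In doing so we replace $\chi$ by $1$ and $e^{2M\phi}$ by $0$ on $\Gamma_+$, and symmetrically on $\Gamma_-$. The only parameter left in $\Theta^0$ is $\mu$. Letting $k\to0$ in Lemma \ref{est} shows that $\Theta^0=O(e^{-c\mu(1+|\xi|^3)})$ off the circles.

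Extend all these functions by zero to $\Sigma^0\cup\Sigma/b$, and take norms with respect to $|d\xi|$. We claim that
\begin{equation}\label{comp}
\|\Theta-\Theta^0\|_{L^2\cap L^\infty}\lesssim\frac k\mu,\qquad\big\|(\Theta-\Theta^{(1)})-(\Theta^0-\Theta^{0(1)})\big\|_1\lesssim\frac k{\mu^2}.
\end{equation}
On the circles at $\xi=\pm1$ this follows from \eqref{psi0}, the estimate for $\mathcal N$, and the differentiated form of \eqref{A}. On the other arcs with $|\re\xi|\le1/2k$, the mean value theorem bounds the difference by $Ck\mu(1+|\xi|)^5e^{-c\mu(1+|\xi|^3)}$ plus a negligible term. The circles around $\pm a$ have length $O(1/k)$ in $\xi$, and on them $\Theta=O(k^3/\mu)$ and $\Theta-\Theta^{(1)}=O(k^6/\mu^2)$. All remaining contributions are $O(e^{-cM^{1/3}})$, whereas $k/\mu^2\ge M^{-2}$. This proves \eqref{comp}.

Let $R_-^0$ be given by the Neumann series with $\Theta^0$ in place of $\Theta$. Then $\|R^0_--I\|_2\lesssim1/\mu$. The resolvent identity and \eqref{comp} give $\|R_--R^0_-\|_2\lesssim k/\mu$. Define
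\[
\mathcal E^0(\mu)=-\frac1{2\pi i}\int_{\Sigma^0}\big[\Theta^0-\Theta^{0(1)}+(R^0_--I)\Theta^0\big]d\xi=O(\mu^{-2}).
\]
Comparison with \eqref{E} gives $\mathcal E_1/b-\mathcal E^0=O(k/\mu^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $k\le k_0$, \eqref{smallk} gives
\[
\nu=\frac1\pi+O(k),\qquad b=\frac{2k}\pi+O(k^3),\qquad \frac{dA}{d\mu}=\frac{\pi^2}{3Mk}\big(1+O(k^2)\big).
\]
By \eqref{dratio} and Lemma \ref{scal}, there are real functions $e_\pm(\mu)=O(\mu^{-2})$, independent of $M$, such that
\[
\frac{d}{d\mu}\log\frac{W_M^\pm}{V_M^\pm}=e_\pm(\mu)+O(k\mu^{-2})=e_\pm(\mu)+O(M^{-1/3}\mu^{-5/3}).
\]
Let $\Omega_\pm(\mu)=-\int_\mu^\infty e_\pm=O(1/\mu)$. Integrating from $\mu$ to $Mk_0^3$ and using \eqref{far}, we get
\[
\log(W_M^\pm/V_M^\pm)=\Omega_\pm(\mu)+O(M^{-1/3}),\qquad\mu\ge\mu_0 .
\]
By \eqref{far} this holds for $k\ge k_0$ as well.

Put $x=1-\pi^2/A$ and $\mu'=\sqrt2\,|t|^{3/2}=M(2x)^{3/2}$. By \eqref{smallk}, $\mu'/\mu=1+O(k^2)$, and this ratio is bounded above and below on $0<k<1$. Choose $t_0$ so that $t\le-t_0$ implies $\mu,\mu'\ge\mu_0$. Replacing $\mu$ by $\mu'$ changes $\Omega_\pm$ by $O(k^2/\mu)=O(M^{-2/3})$. Thus
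\begin{equation}\label{Om}
\log(W_M^\pm/V_M^\pm)=\Omega_\pm\big(\sqrt2\,|t|^{3/2}\big)+O(M^{-1/3}),\qquad t\le-t_0 .
\end{equation}
On the other hand, the expansions \eqref{smallx} show that, for small $x>0$,
\begin{equation}\label{VPhi}
\log\frac{V_M^\pm}{\widehat\Phi_\pm(t)}=-\frac5{32}M^2x^4\mp\frac14Mx^2+O\big(M^2x^5+Mx^{5/2}+x^{1/2}\big).
\end{equation}
For bounded $t<0$ the right side is $O(M^{-1/3})$. So Proposition \ref{window} proves the theorem for $t\ge-t_0$.

Finally fix $t\le-t_0$ and let $M\to\infty$ in \eqref{Om}. By Proposition \ref{window} and \eqref{VPhi},
\[
\Omega_\pm\big(\sqrt2\,|t|^{3/2}\big)=\log\big(\Phi_\pm(t)/\widehat\Phi_\pm(t)\big).
\]
This identity does not involve $M$. Inserting it in \eqref{Om} proves the theorem for $t\le-t_0$. The last assertion follows from $\Omega_\pm(\mu)=O(1/\mu)$.
\end{proof}

\subsection{The maximal height}

\begin{proof}[Proof of Corollary \ref{height}]
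Take $M=2N+1$ and $L=\sqrt{2N}-d$, and let $s=-2^{11/6}N^{1/6}d$. Then $x=(1+2d\sqrt{2N}-d^2)/M$. Uniformly for bounded $d\ge0$,
\[
Mx^2=4d^2+o(1),\qquad t-s=O(N^{-1/3}),\qquad\frac{|t|^3-|s|^3}{24}=2d^2-2d^4+o(1).
\]
Theorem \ref{main} and \eqref{VPhi} give $\log(\tilde F_N(L)/\mathcal F_1(t))=d^2-\frac52d^4+o(1)$. Also $\log(\mathcal F_1(t)/\mathcal F_1(s))=-2d^2+2d^4+o(1)$. This follows from continuity when $s$ is bounded, and from $\mathcal F_1\sim\widehat\Phi_-$ when $s\to-\infty$. Adding the two relations proves the first statement.

For the second statement, bounded $s$ is covered by Proposition \ref{window}. Let $s\to\infty$, and write $L=\sqrt{2N}(1+y/2)$ with $y=2^{-4/3}N^{-2/3}s$. Then $\tau^2=y-\frac34y^2+O(y^3+N^{-1})$ and $\mathcal I(\tau)=\frac43\tau^3+\frac85\tau^5+O(\tau^7)$. Hence
\[
M\mathcal I(\tau)=\tfrac23s^{3/2}+\tfrac15Ny^{5/2}+o(1),\qquad 2M\tau^3\sim s^{3/2}.
\]
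Now compare Theorem \ref{right} with $1-\mathcal F_1(s)\sim{\rm Tr}\,B_s\sim e^{-2s^{3/2}/3}/(4\sqrt\pi\,s^{3/4})$.
\end{proof}

\section{Conclusion}

We have determined the normalized reunion probabilities of the three models, and with them the Yang-Mills partition functions on the sphere for ${\rm U}(N)$, ${\rm Sp}(2N)$ and ${\rm SO}(N)$, up to a factor $1+O(N^{-1/3})$ for all values of the size or area. In the strong coupling phase the Tracy-Widom function enters only through its ratio to its own tail. The tail itself is replaced by the elliptic expression \eqref{V}. This gives a precise form to the matching proposed in \cite{FMS,SMCF}.

We have not computed the next term. For Model I a correction of order $N^{-1/3}$ inside the critical window is predicted in \cite{SMCF}, and it would be interesting to find its continuation to all $L$.

\appendix

\section{Elliptic identities}

From $dK/dk=(E-k'^2K)/(kk'^2)$ and $dE/dk=(E-K)/k$ we get
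\[
\frac{dA}{dk}=\frac{8E(E-k'^2K)}{kk'^2}>0,\qquad\frac{da}{dk}=-\frac{a^2(E-k'^2K)}k .
\]
So $k\mapsto A$ is a bijection from $(0,1)$ to $(\pi^2,\infty)$, and $\frac12<a<\frac2\pi$. Also $1+\delta=2aE$ and $1-\delta=2a(E-k'^2K)$. With a dot for $d/dA$, it follows that
\begin{gather*}
\dot a=-\frac{aD}{4(1+\delta)},\qquad\dot b=\frac{bD}{4(1-\delta)},\qquad\frac{\dot k}k=\frac D{2(1-\delta^2)},\\
\dot\delta=\frac14\Big(a^2\,\frac{1-\delta}{1+\delta}-b^2\,\frac{1+\delta}{1-\delta}\Big).
\end{gather*}
Substitution, using $AD=4\delta$, gives
\begin{equation}\label{df}
\begin{gathered}
\dot f_0=m-\frac1A,\qquad\dot m=-\frac{D^2}{16},\qquad\dot f_1=\frac1A-\nu^2,\\
\dot f_2=\frac{6ab-a^2-b^2}{48(1-\delta^2)}+\frac\delta{48}\Big(\frac{a^2}{(1+\delta)^2}-\frac{b^2}{(1-\delta)^2}\Big).
\end{gathered}
\end{equation}

\medskip
\noindent{\bf The density.} The numerator in \eqref{p} equals $\frac2a(Kz^2-a^2(K-E))$. The integrals of $1/|r|$ and $x^2/|r|$ over $[0,b]$ are $K/a$ and $a(K-E)$. Over $[b,a]$ they are $K'/a$ and $aE'$, where $K',E'$ have modulus $k'$. Therefore $\int_0^bp'=0$, and Legendre's relation gives $\int_b^a|p'|=\pi$.

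It follows that $p(-a)=0$, so $p$ is odd, and that $\re p_\pm=0$ on the bands. The function $\rho=\im p_+/\pi$ is even, equals $1$ on $[-b,b]$, and decreases to $0$ on $[b,a]$. Expanding \eqref{p} at infinity gives $p=\frac A2z-z^{-1}-mz^{-3}+\cdots$. This proves \eqref{rho}, with total mass $1$ and second moment $m$.

\medskip
\noindent{\bf The limit $k\to0$.} The series for $K$ and $E$ give
\begin{equation}\label{smallk}
\frac A{\pi^2}=1+\frac{k^2}2+\frac{7k^4}{32}+O(k^6),\qquad\frac{Aa^2}4=\frac{\delta}{1-k^2}=1+\frac{k^4}8+O(k^6).
\end{equation}
Thus $k^2=2x+\frac14x^2+O(x^3)$, where $x=1-\pi^2/A$. We have $\ddot f_0=(1-\delta^2)/A^2$, and $f_0=\dot f_0=0$ at $A=\pi^2$. Integrating this, and expanding $f_1$ and $f_2$ directly, we find
\begin{equation}\label{smallx}
\begin{gathered}
f_0=\tfrac23x^3+\tfrac58x^4+O(x^5),\qquad f_1=\tfrac23(2x)^{3/2}-x^2+O(x^{5/2}),\\
f_2=\tfrac1{24}\log\frac2{(2x)^{3/2}}+O(x^{1/2}).
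\end{gathered}
\end{equation}

\medskip
\noindent{\bf The limit $k\to1$.} With $\Lambda=\log(4/k')$,
\[
K=\Lambda+\tfrac14k'^2(\Lambda-1)+O(k'^4\Lambda),\qquad E=1+\tfrac12k'^2(\Lambda-\tfrac12)+O(k'^4\Lambda).
\]
Hence $1/a=2-\frac12k'^2+O(k'^4\Lambda)$ and $A=8\Lambda-2k'^2+O(k'^4\Lambda^2)$. These give $D=4e^{-A/4}(1+O(A^2e^{-A/2}))$. We integrate the first line of \eqref{df} from infinity, reading the constants off the definitions of $m$, $f_0$ and $f_1$, and we expand $f_2$ directly. The result is
\begin{equation}\label{largeA}
\begin{gathered}
f_0=\tfrac32+\tfrac A{12}-\log A-4e^{-A/2}+O(A^2e^{-A}),\\
f_1=\log\tfrac A4-1+O(e^{-A/2}),\qquad f_2=\tfrac A{48}+O(e^{-A/4}).
\end{gathered}
\end{equation}
The two limits also show that, uniformly in $0<k<1$,
\begin{equation}\label{sizes}
1-k\asymp e^{-A/4},\qquad1-\delta\asymp k^2 .
\end{equation}

\section{Uniform estimates for the phase functions}

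\begin{proof}[Proof of Lemma \ref{est}]
By \eqref{sizes}, $A(1-k)$ is bounded. The numerator in \eqref{p} equals $1+\delta\asymp1$ at $a$ and $1-\delta\asymp k^2$ at $b$. In the two discs of (i), its relative variation is $O(|z-a|/\omega(a))$ and $O(|z-b|/\omega(b))$ respectively. The same holds for each non-vanishing factor of $r^2$, because $\omega(a)\le a-b$ and $\omega(b)\le\min(b,a-b)$. Integrating gives (i), together with the corresponding expansions of $\phi'$ and $\psi'$.

Next let $b\le x\le a$ and $0\le y\le\omega(x)$. Then $|z-b|\le2(1-k)x$, so the numerator in \eqref{p} is $O(x^2)$. For $y=0$ it is also $\gtrsim(x^2-b^2)+k^2\ge x^2$. Thus
\begin{equation}\label{pprime}
|p'(z)|\lesssim x^{3/2}|z-a|^{-1/2}|z-b|^{-1/2},\qquad\text{with $\asymp$ when }y=0 .
\end{equation}

(ii) By \eqref{pprime}, $\rho(a-y)\gtrsim(y/(1-k))^{1/2}$ for $0\le y\le a-b$. Take imaginary parts in \eqref{rho} and keep only the integral over $[x-2y,x-y]$. On this interval $\rho\ge\rho(a-y)$, so $\im p(x+iy)\ge\rho(a-y)/5$. Now $\partial_y\re\phi=-\im p$. On the real axis, $\re\phi_+$ vanishes on $[b,a]$ and equals $\psi\le0$ on $[0,b]$, by (iv). Integration in $y$ gives (ii).

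(iii) We have $\partial_y\re\psi=\pi-\im p$, and $\re\psi_+=0$ on the band. So it suffices to show that
\begin{equation}\label{imp}
\pi-\im p(x+iy)\gtrsim x^{3/2}y^{1/2}(1-k)^{-1/2}.
\end{equation}
Integrate \eqref{pprime} from $b$ to $x$ and then from $x$ to $x+iy$. On the vertical segment, one of $|z-a|$ and $|z-b|$ is at least $(a-b)/2$, and the other is at least $\im z$. This gives
\[
\pi-\im p(x+iy)\ge x^{3/2}(1-k)^{-1/2}\big(c\,(x-b)^{1/2}-Cy^{1/2}\big).
\]
Hence \eqref{imp} holds when $x-b\ge C_1y$, for an absolute constant $C_1$.

Suppose instead that $x-b\le C_1y$. For small $\varepsilon_0$ we then have $x\le2b$ and $|z-b|=O(\varepsilon_0\omega(b))$. Therefore
\[
p-i\pi=\psi'=\tfrac32C_b(b-z)^{1/2}(1+O(\varepsilon_0)),\qquad\arg(b-z)\in[-\pi,-\tfrac\pi2].
\]
So $-\im\psi'\gtrsim C_b|z-b|^{1/2}$, and \eqref{imp} follows again.

(iv) The derivative $\psi'$ vanishes at $0$ and $b$. Between these points $\psi''=p'$ changes sign once, from positive to negative. So $\psi'>0$ on $(0,b)$. For $x\ge a$, \eqref{rho} gives $\re p(x+iy)\ge p(x)\ge\frac A2(x-a)$. Since $\partial_x\re\phi=\partial_x\re\psi=\re p$ and $A>4$, integration in $x$ completes the proof.
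\end{proof}

\end{document}
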